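# Worst-Case Bounds for Vertex and Facet Enumeration in Sandwich Algorithms for Convex Pareto Surfaces

Claude

*Autonomous unpublished manuscript*

We consider the cost of evaluating the error bound in sandwich algorithms for convex problems with a fixed number $n$ of objectives, in exact arithmetic and with weights normal to facets of the inner approximation. Bokrantz and Forsgren evaluate this bound by enumerating the vertices of the outer approximation, which takes $O(p^{\lfloor n/2\rfloor+1})$ linear programs over $p$ iterations. We show that this order is attained for every $n\ge3$, even with their procedure for discarding subproblems, on linear problems for which the older facet enumerative algorithm needs only $O(p^2)$. The comparison changes when cost is measured against the tolerance $\varepsilon$. For objectives with values in $[0,1]$, the worst-case number of facets of the inner approximation is $\varepsilon^{-n^2/4+O(n)}$, whereas the outer approximation has at most $\varepsilon^{-31n^2/128+O(n)}$ vertices. The exponent for vertices is strictly smaller for every $n\ge32$. Rounding the weights limits the number of vertices to $O(\varepsilon^{-(n-1)})$ and retains the bound $O(\varepsilon^{-(n-1)/2})$ on the number of weighted-sum problems.

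*Key words*: multicriteria optimization; sandwich algorithms; vertex enumeration; lower bounds; cyclic polytopes

## 1. Introduction

A sandwich algorithm encloses a convex Pareto surface between two polyhedra and refines them by solving weighted-sum problems. Each weighting vector is chosen where the polyhedra are farthest apart. Rennen et al. (2011) locate this place by solving one linear program per facet of the inner approximation. Bokrantz and Forsgren (2013) solve one per vertex of the outer approximation, and use earlier optimal values to skip many of them. Their experiments show savings of orders of magnitude.

Their worst-case analysis consists of upper bounds derived from the theorem of McMullen (1970). These bounds allow the approximations to be arbitrary polyhedra. The actual approximations are constrained: each halfspace touches a computed point, and its normal is selected greedily from the facet normals of the inner approximation. A finer analysis might therefore give better bounds, particularly when subproblems are skipped.

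Our main contribution is to show that the order of the bound of Bokrantz and Forsgren cannot be improved. For every $n\ge3$, we construct linear problems on which their algorithm solves $\Omega(p^{\lfloor n/2\rfloor+1})$ subproblems in $p$ iterations, regardless of how ties are broken (Theorem 4.1). The inner approximation has only $O(p)$ facets throughout.

These problems require very small tolerances, so we also measure cost against the tolerance, for objectives with values in $[0,1]$. In this measure, the greedy choice keeps the outer approximation below McMullen's bound (Theorem 5.2), whereas the inner approximation can nearly attain it (Theorem 6.1). This proves a worst-case advantage for vertex enumeration when $n\ge32$. A rounding step improves the bound for vertices further in high dimensions (Proposition 5.4).

All results concern a fixed number of objectives, conventional Pareto dominance, exact arithmetic, and weights selected among the facet normals of the inner approximation.

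## 2. Preliminaries

### 2.1. Notation and Terminology

We write $d=n-1$ and $k=\lfloor n/2\rfloor$. Constants in asymptotic notation depend only on $n$ unless otherwise stated. The vector of ones is $e$, the unit vectors are $e_i$, the Euclidean norm is $|\cdot|$, and $A^\circ$ is the polar of $A$.

The weight simplex is $S=\{w\ge0:e^Tw=1\}$. We identify its affine hull with $\mathbb R^d$, and a point $z\in\mathbb R^n$ with the affine function $z(w)=w^Tz$ on this hull. For a finite set $G$ of affine functions, the *hypograph* of $G$ is
$$\{(w,h):w\in S,\ h\le g(w)\text{ for all }g\in G\}.$$
A *breakpoint* of $G$ is the $w$-component of a vertex of the hypograph. A function is *active* at $w$ if it attains the minimum over $G$ there. An interior point of $S$ is a breakpoint exactly when the gradients of the active functions affinely span $\mathbb R^d$.

Points $y_1,\dots,y_N\in\mathbb R^j$ are in *cyclic position* if the matrix with rows $(1,y_{i_0}^T),\dots,(1,y_{i_j}^T)$ has positive determinant whenever $i_0<\dots<i_j$.

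### 2.2. Problem Formulation

We minimize convex objectives $f=(f_1,\dots,f_n)$ over a convex set $X$, and assume that $Z=f(X)$ is compact. Problem $\mathrm{SUM}(w)$ is to minimize $z(w)$ over $Z$, and its optimal value is $\sigma(w)$. The convex hull of any finite set of *generators* is the set $Z$ of a multiobjective linear program, whose variables are the coefficients of a convex combination.

### 2.3. Results from Convex Geometry

Besides Helly's theorem, we use three classical facts.

- A polyhedron in $\mathbb R^n$ defined by $m$ inequalities has $O(m^k)$ vertices (McMullen 1970).
- The convex hull of $N>n$ points in cyclic position in $\mathbb R^n$ is a simplicial polytope with $\Omega(N^k)$ facets (see Ziegler 1995).
- There is $c_d>0$ such that $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\ge c_d$ for every convex body $A\subset\mathbb R^d$ with the origin in its interior (Mahler's inequality; see Schneider 2014).

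## 3. The Sandwich Algorithm

### 3.1. The Algorithm in Weight Space

Let $W$ be the set of weights used so far and $P$ the set of objective vectors returned. The approximations are
$$Z_{\rm in}=\operatorname{conv}(P)+\mathbb R^n_+,\qquad Z_{\rm out}=\{z:z(w)\ge\sigma(w)\text{ for all }w\in W\}.$$
Let $\sigma_{\rm in}(w)$ and $\sigma_{\rm out}(w)$ be the minima of $z(w)$ over these sets. These concave functions satisfy $\sigma_{\rm out}\le\sigma\le\sigma_{\rm in}$, with equality on $W$. The breakpoints of $P$ are the normalized facet normals of $Z_{\rm in}$. We call $\sigma_{\rm in}-\sigma_{\rm out}$ the *gap* and denote its maximum over $S$ by $\gamma$. This is the error bound of Bokrantz and Forsgren (2013).

**Definition 3.1 (Run).** A *run* with tolerance $\varepsilon$ first solves $\mathrm{SUM}(w)$ for $w=e_1,\dots,e_n$, normalizes each objective by its range over these solutions, and solves $\mathrm{SUM}(e/n)$. Each iteration then computes $\gamma$ and stops if $\gamma\le\varepsilon$. Otherwise, it solves $\mathrm{SUM}(w)$ at a breakpoint $w$ of $P$ with gap $\gamma$.

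We use the following estimate repeatedly. Let $D$ be the largest range of an objective over $Z$, and suppose that $z$ was returned for $y\in W$. Then
$$z(w)-\sigma_{\rm out}(w)\le\kappa D\quad\text{if } w\in S,\ w\ge(1-\kappa)y,\ 0\le\kappa\le1. \tag{1}$$
Indeed, $z-\sigma_{\rm out}$ is convex, vanishes at $y$, and is at most $D$ at the vertices of $S$.

### 3.2. The Enumerative Algorithms

The *facet enumerative algorithm* evaluates the gap at each breakpoint by a linear program. The *vertex enumerative algorithm* solves, for each vertex $v$ of $Z_{\rm out}$, the linear program
$$(\mathrm{PLP}(v))\qquad \eta(v)=\min\{\eta\ge0:v+\eta e\in Z_{\rm in}\}.$$
By duality, $\eta(v)=\max_{w\in S}(\sigma_{\rm in}(w)-v(w))_+$, and $\gamma=\max_v\eta(v)$. The next weight is an optimal dual solution for a maximizing vertex. We assume that this solution is basic, as in the simplex-based implementation of Bokrantz and Forsgren. Both algorithms then produce runs.

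**Definition 3.2 (Upper-Bounding Procedure).** An *upper-bounding procedure* stores a bound $\beta(v)\ge\eta(v)$ for each vertex. Any valid bound may be assigned when $v$ is created. Afterward, $\beta(v)$ changes only when $\mathrm{PLP}(v)$ is solved. An iteration may skip $\mathrm{PLP}(v)$ only if $\beta(v)\le\gamma$.

This definition covers the procedure of Bokrantz and Forsgren (2013, §4.3). It also permits skipping every subproblem whose value has not changed since it was last solved.

### 3.3. Relation to Previous Work

The closest earlier result is due to Lammel et al. (2025), who give criteria for when a subproblem must be solved again. They show that two linear programs per iteration suffice for $n=2$, and that no constant bound holds for more objectives. We determine the exact worst-case order for every $n\ge3$. Lammel and Küfer (2023) prove an optimal convergence rate under regularity assumptions. For the general theory of adaptive polyhedral approximation, see Lotov et al. (2004).

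Large intermediate polytopes are a known obstacle for incremental convex hull algorithms (Bremner 1999). There, the halfspaces are the input, whereas here the algorithm selects them. Arya et al. (2022) construct approximating polytopes with $O(\varepsilon^{-(n-1)/2})$ faces in total. The much larger counts in §6 are therefore caused by the algorithm and are not inherent in the approximation problem.

Several ingredients come from earlier work. The slowly converging chain in §4 adapts the planar example of Daskalakis et al. (2016), and lifting by rapidly increasing heights is a standard construction. The use of polar volumes in §5.1 follows an idea of Arya et al. (2022). Proposition 5.3 is analogous to a lemma of Erickson (2005) on three-dimensional Delaunay edges, and that paper also records the lattice volume argument of §5.3. In §5.2, we use the counting argument of Seidel (1995) and the Wronskian subspaces of Guruswami and Kopparty (2016).

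## 4. Cost as a Function of the Number of Iterations

### 4.1. The Lower Bound

**Theorem 4.1.** *Let $n\ge3$ and $N>n$. There are a multiobjective linear program with $O(N)$ variables and a number $\varepsilon_0>0$ such that, in every run with $0\le\varepsilon\le\varepsilon_0$,*

1. *the number of iterations is $\Theta(N)$;*
2. *$Z_{\rm in}$ has $O(N)$ facets in every iteration;*
3. *the vertex enumerative algorithm solves $\Omega(N^{k+1})$ subproblems with any upper-bounding procedure.*

The construction has two parts. Near $e_1$, the algorithm is led to create $\Omega(N^k)$ outer vertices that lie close together. A chain of further solutions then approaches all of these vertices, one step at a time, without cutting them off.

Throughout this section, let
$$\lambda=\frac1{4N+4},\quad \alpha_t=(1-\lambda)^t,\quad \rho_t=\frac{\lambda^t}{n},\quad \xi=\frac{\rho_N}{8},\quad K=\{w\in S:w_1>1-\xi\}.$$
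Note that $\lambda<1/8$ and $\alpha_{N+1}\ge3/4$.

### 4.2. Truncating a Corner

We construct affine functions $g_0=0,g_1,g_2,\dots$. Let $\psi_j=\min\{g_0,\dots,g_j\}$, and let $\Pi_j$ be the corresponding hypograph. We call $x$ a *top vertex* of $\Pi_j$ if $(x,0)$ is a vertex.

The function $g_j$ is a *truncation* at a top vertex $x_j\in K$ of $\Pi_{j-1}$ if the following conditions hold.

- The vertex $(x_j,0)$ lies strictly above the graph of $g_j$, and all other vertices lie strictly below.
- The set $\{w\in S:g_j(w)\le\psi_{j-1}(w)\}$ lies in $K$ and contains none of $x_1,\dots,x_{j-1}$.

The *parents* of $g_j$ are the earlier functions that vanish at $x_j$.

A truncation exists at every top vertex in $K$. Take an affine $b\ge\psi_{j-1}$ with equality only at $x_j$, and let $g_j=b-\tau$ for any sufficiently small $\tau>0$. A truncation removes a simplex $T_j$, keeps the polyhedron simple, and creates $n$ vertices, whose distances from the removed vertex are proportional to $\tau$.

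**Proposition 4.2.** *Consider a finite sequence of truncations, and let $G$ be a subset that contains $g_0$ and the parents of each of its members. Then every vertex of the hypograph of $G$ is a vertex of some $\Pi_j$. At each breakpoint $x$ of $G$, either all minimizers over the whole sequence belong to $G$, or $x=x_j$, the unique minimizer is $g_j$, and the parents of $g_j$ belong to $G$.*

*Proof.* Insert the members of $G$ in order. Just before $g_i$ is inserted, the hypograph contains $\Pi_{i-1}$. It lies in the tangent cone of $\Pi_{i-1}$ at $(x_i,0)$, because the parents are present. The function $g_i$ removes the same simplex $T_i$ from that cone as from $\Pi_{i-1}$, and hence also from the hypograph. This proves the first claim.

The functions active at a vertex created by $g_i$ are $g_i$ and some of its parents. No later function is active there unless it removes the vertex. If $g_j$ removes it, the second truncation condition keeps $g_j$ the unique minimizer at $x_j$. The same reasoning applies to the vertices of $\Pi_0$. ∎

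**Proposition 4.3.** *There is a sequence of $O(N)$ truncations, starting with $g_1=1-w_1-\xi/2$, after which $K$ contains top vertices $y_1,\dots,y_N$ in cyclic position with respect to the coordinates $(w_2,\dots,w_n)$. There are also numbers $h_i$ such that the points $(y_i,h_i)$ are in cyclic position in $\mathbb R^n$.*

*Proof.* Cyclic position is preserved by small perturbations and by positive scaling of a coordinate. It is also preserved when the $i$th point is given a new last coordinate $\mu^i$, with $\mu$ sufficiently large. This follows by expanding each determinant along its last column.

Let $S_j=\operatorname{conv}\{e_1,\dots,e_{j+1}\}$, and let $C$ be the polytope on which the current minimum is zero. Then $C\cap S_j$ is a $j$-dimensional face of $C$. Each truncation at a vertex of the polygon $C\cap S_2$ increases its number of vertices by one. We thus obtain $N$ vertices in $K\cap S_2$, which are in cyclic position when ordered counterclockwise.

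Suppose that $y_1,\dots,y_N$ are top vertices in cyclic position in $K\cap S_{j-1}$, where $j\le d$. At each $y_i$, an edge of $C\cap S_j$ leaves $S_{j-1}$. Truncate at $y_i$ so that the new vertex on this edge has $w_{j+1}=\omega\mu^i$. Its other coordinates tend to those of $y_i$ as $\omega\to0$. The new vertices are therefore in cyclic position in $S_j$ for small $\omega>0$. Continue until $j=d$, and append one more coordinate to obtain the $h_i$. ∎

### 4.3. The Problem Instance

Let $\psi$ be the minimum of the functions in Proposition 4.3. Let $X_0$ be the set of its breakpoints, and let $X_1\supseteq X_0$ be the set of breakpoints that occur at any stage of its construction.

No facet of $\operatorname{conv}\{(y_i,h_i)\}$ is vertical. After changing the signs of all $h_i$ if necessary, at least half are upper facets. There is thus a set $\mathcal A$ of $\Omega(N^k)$ affine functions $a$ such that $a(y_i)\ge h_i$ for all $i$, with equality at $n$ affinely independent points. Scale the heights so that $|h_i|\le\xi/4$ and $|a|\le\xi/4$ on $S$ for all $a\in\mathcal A$. Define
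$$v_0(w)=-w_n/2+\xi(1-2w_1).$$
On $K$, we have $-3\xi/2\le v_0\le-\xi/2$. Set $r(y_i)=v_0(y_i)+h_i$, and set $r(y)=-2\xi$ at every other top vertex of $\psi$ in $K$. Then $-2\xi\le r<0$.

Let $H$ be a large parameter. Perform a last round of truncations $b_y+r(y)/H$, one at each top vertex $y\in K$. Here $b_y\ge\psi$ is independent of $H$ and has equality only at $y$. Let $X_2$ be the set of breakpoints created in this round.

The generators of $Z$ are the functions $Hg_j$ from all rounds, including $0$, together with
$$q_t(w)=\alpha_t(\rho_t-w_n),\quad t=1,\dots,N,\qquad q_0=(R-H\xi/2,\,R,\dots,R,\,-1)^T,$$
where $R=H(1-\xi/2)+1$.

Every $q_t$ is positive on the closure of $K$, and every $g_j$ with $j\ge1$ is positive outside $K$. Also, $q_0>0$ when $w_n\le1/2$. For $1\le t\le N$ and $w_n\ge\rho_{t-1}$, the inequality $\rho_t\le\lambda w_n$ gives
$$q_t(w)\le-\alpha_{t+1}w_n\le-\tfrac34w_n,\qquad q_t(w)<q_{t'}(w)\ \text{ for all }t'>t. \tag{2}$$

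The initial solves return $Hg_1$ at $e_1$, the point $0$ at $e_2,\dots,e_{n-1}$, and $q_0$ at $e_n$. Every objective has range $R$ over these points. Normalization is therefore a translation followed by a common scaling. It only rescales the tolerance, so we omit it. By (2), the solve at $e/n$ returns $q_1$.

### 4.4. Counting the Subproblems

*Proof of Theorem 4.1.* Let $\varepsilon_0=\xi$.

*The possible weights.* By Proposition 4.2, the known functions $Hg_j$ always form a set closed under taking parents. Their breakpoints lie in $X_1\cup X_2$, which has $O(N)$ elements.

Suppose that the known members of the chain are $q_0,\dots,q_t$. Consider a breakpoint $w\notin K$ that is not a vertex of $S$.

- If $w_n\ge\rho_{t-1}$, all optimal generators are already known by (2), so a solve at $w$ leaves $Z_{\rm in}$ unchanged.
- If $w_n<\rho_{t-1}$, only $0$ and $q_t$ can be active, so $w_n=\rho_t$. For $t<N$, the unique optimum there is $q_{t+1}$.

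The chain is thus found in order. Outside $K$, the function $\sigma$ depends only on $w_n$ where $w_n\le1/2$, and has at most $N$ kinks as a function of $w_n$. Where $w_n\ge1/2$, only $q_0$ and $q_1$ are active. Hence only $O(N)$ breakpoints ever occur. No weight is used twice, so there are $O(N)$ iterations.

While $t<N$, the gap at $(1-\rho_t)e_2+\rho_te_n$ is at least $3\rho_t/4$. Therefore,
$$\gamma>3\xi\quad\text{until }q_N\text{ is found}. \tag{3}$$
The whole chain is consequently found, which proves the first two claims. Let $I_t$ be the iteration that returns $q_{t+1}$, for $t=1,\dots,N-1$.

*The corner is explored first.* We show by induction that, for large $H$, every selected weight lies in $X_1\cap K$ until $X_0\subseteq W$. Constants in this step may depend on $N$ and on the earlier choices, but not on $H$.

Suppose that $W\cap K\subseteq X_1$ and that some $x\in X_0$ is not in $W$. Then $x\in K$. Take an affine $b\ge\psi$ with equality only at $x$. On the compact set $(X_1\setminus\{x\})\cup(S\setminus K)$, we have $b-\psi\ge c$ for some $c>0$. Thus $H(b-c)\in Z_{\rm out}$. Because $\sigma(x)\ge H\psi(x)-2\xi$, it follows that $\gamma\ge cH-2\xi$.

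A point of $X_2$ is a breakpoint only after the corresponding top vertex $y$ has entered $W$. It lies within $O(1/H)$ of $y$, and $D=O(H)$. By (1), its gap is $O(1)$, so it is not selected.

A breakpoint $w\notin K$ has $w_1<1-\xi$. Write $w=(1-\kappa)w'+\kappa w''$ with $w'_1=1-\xi$, $w''_1=0$, and $\kappa>0$. We have $\sigma_{\rm in}(w')=0$, $\sigma_{\rm in}(w)\le0$, and $\sigma_{\rm out}(w'')\ge-1$. By concavity of $\sigma_{\rm out}$, the gap at $w$ is at most $(1-\kappa)\gamma+\kappa$. This is less than $\gamma$ when $\gamma>1$, and the induction is complete.

Once $X_0\subseteq W$, we have
$$\sigma_{\rm out}(w)\ge H\psi(w)-2\xi-w_n\quad\text{on }S. \tag{4}$$
Indeed, (4) holds on $X_0$ and extends by concavity to each cell on which $\psi$ is affine. At a breakpoint in $X_2$, we have $\sigma_{\rm in}=H\psi$, so the gap is at most $3\xi$. By (3), no such point is selected before $q_N$ is found. From $I_1$ through $I_{N-1}$, we therefore have $X_0\subseteq W$ and $W\cap K\subseteq X_1$.

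*Many vertices persist.* During these iterations, $v=v_0+a$ is a vertex of $Z_{\rm out}$ for every $a\in\mathcal A$. To verify this, we check the constraint of each weight in $W$.

- At the points $y_i$, we have $v\ge r=\sigma$, with equality at $n$ independent weights.
- At the other weights in $K$, we have $\sigma\le-2\xi<v$ for large $H$.
- At $e_2,\dots,e_{n-1}$, we have $\sigma=0<v$.
- Every remaining weight has $w_n\ge\rho_{N-1}$. By (2), $\sigma(w)\le-3w_n/4<-w_n/2-5\xi/4\le v(w)$.

*Their subproblems must be repeated.* The weight selected in $I_t$ has $w_n=\rho_t$ and $\sigma_{\rm in}(w)=\psi(w)=0$. In this iteration,
$$\eta(v)\ge\rho_t/2-5\xi/4\ge\rho_t/4,\qquad \gamma\le\rho_t+2\xi\le2\rho_t,$$
where the second estimate follows from (4). The stored bound $\beta(v)$ is thus at least $\rho_t/4$ after the subproblems of $I_t$ have been processed. In $I_{t+1}$, however, $\gamma\le2\lambda\rho_t<\rho_t/4$. Problem $\mathrm{PLP}(v)$ must therefore be solved after $I_t$ and no later than $I_{t+1}$. The total number of solves is at least $(N-2)|\mathcal A|=\Omega(N^{k+1})$. ∎

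## 5. Cost as a Function of the Tolerance

From here on, we assume that $Z\subseteq[0,1]^n$ after normalization and that $0<\varepsilon\le1$. Let $\delta=\sqrt\varepsilon$, and partition $\mathbb R^d$ into cubes of side $\delta$.

### 5.1. The Distribution of the Weights

To cover rounding, we also allow *perturbed runs*. These select a weight $w$ as before, but solve $\mathrm{SUM}(\tilde w)$ for some $\tilde w\in S$ with $(1-\varepsilon/16)\tilde w\le w$. Every run is a perturbed run.

**Proposition 5.1.** *In a perturbed run, let $\nu_Q$ count the initial and selected weights in the cube $Q$. Then $\sum_Q\nu_Q^2=O(\delta^{-d})$. In particular, the number of iterations is $O(\varepsilon^{-d/2})$.*

*Proof.* Consider any finite initial part of the run. Suppose that iteration $j$ selects $w_j$ with gap $\gamma_j>\varepsilon$ and returns $p_j$. Take $v_j\in Z_{\rm out}$ with $v_j(w_j)=\sigma_{\rm out}(w_j)$. Because $\eta(v_j)=\gamma_j$, some $m_j\in\operatorname{conv}(P)$ satisfies $m_j-v_j\le\gamma_j$ on $S$. Equality holds at $w_j$, and hence at every weight with the same support. In particular, $m_j(w_j)=\sigma_{\rm in}(w_j)$.

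Call iteration $j$ *deep* if $\sigma_{\rm in}(w_j)-\sigma(w_j)>\varepsilon/4$ before the solve. Set $z_j=p_j$ for deep iterations and $z_j=m_j$ otherwise. Classify the iterations by the support of $w_j$ and by whether they are deep. There are $O(1)$ classes, so it suffices to treat one.

Let $g_i$ be the orthogonal projection of $w_i-z_i$ onto $e^\perp$, and define
$$D_{ij}=z_i(w_j)-\sigma(w_j)+\tfrac12|w_i-w_j|^2\ge0,$$
$$M_{ij}=(g_j-g_i)^T(w_j-w_i)=D_{ij}+D_{ji}-D_{ii}-D_{jj}.$$
Let $i<j$. In a deep class, $z_i(w_j)-\sigma(w_j)>\varepsilon/4$, and (1) gives $D_{ii},D_{jj}\le\varepsilon/16$. In any other class, $D_{ii},D_{jj}\le\varepsilon/4$, and (1) gives
$$z_j(w_i)=v_j(w_i)+\gamma_j\ge\sigma(w_i)+15\varepsilon/16.$$
In both cases,
$$M_{ij}\ge\varepsilon/8+|w_i-w_j|^2. \tag{5}$$
Consequently, $D_{ij}\le M_{ij}+\varepsilon/2\le5M_{ij}$ for all $i\ne j$. For $j,l\ne i$, we obtain
$$(g_j-g_i)^T(w_l-w_i)=D_{ji}+D_{il}-D_{jl}-D_{ii}\le80M_{ij}M_{il}/\varepsilon. \tag{6}$$

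Let $\mathbb B$ be the unit ball of $e^\perp$, and set
$$A_i=\operatorname{conv}\Big(\delta^{-1}\mathbb B\cup\Big\{\frac{g_j-g_i}{M_{ij}}\Big\}_{j\ne i}\Big),\qquad B_i=\operatorname{conv}\Big(\mathbb B\cup\Big\{\frac{w_j-w_i}{M_{ij}}\Big\}_{j\ne i}\Big).$$
By (5), (6), and boundedness of the $g_j$, there is a constant $C$ such that $a^Tb\le C/\varepsilon$ on $A_i\times B_i$. Thus $(\varepsilon/C)A_i\subseteq B_i^\circ$, and Mahler's inequality gives
$$\operatorname{vol}(A_i^\circ)\operatorname{vol}(B_i^\circ)=\Omega(\delta^{2d}).$$

The sets $w_i+\frac12A_i^\circ$ have disjoint interiors, because the hyperplane through $(w_i+w_j)/2$ with normal $g_j-g_i$ separates the $i$th from the $j$th. Each lies within $\delta/2$ of $w_i$. Likewise, the sets $g_i+\frac12B_i^\circ$ have disjoint interiors and lie in a ball of constant radius. With $\nu_Q$ restricted to the class, the Cauchy–Schwarz inequality gives
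$$\Omega(\nu_Q^2\delta^{2d})\le\sum_{w_i\in Q}\operatorname{vol}(A_i^\circ)\sum_{w_i\in Q}\operatorname{vol}(B_i^\circ)\le O(\delta^d)\sum_{w_i\in Q}\operatorname{vol}(B_i^\circ).$$
Summation over $Q$ completes the proof. ∎

By McMullen's theorem, both the number of outer vertices and the number of inner facets are therefore $O(\varepsilon^{-dk/2})$.

### 5.2. The Number of Vertices of the Outer Approximation

**Theorem 5.2.** *Let $n\ge4$, $T=\lfloor n/4\rfloor$, and $Z\subseteq[0,1]^n$. Throughout any run with tolerance $0<\varepsilon\le1$, the number of vertices of $Z_{\rm out}$ is*
$$O\big(\varepsilon^{-dk/2+T(T+1)/8}\big).$$

Perturb the right-hand sides of $Z_{\rm out}$ slightly to obtain a polyhedron
$$Z'=\{z:z(w)\ge r'(w)\text{ for all }w\in W\}$$
in which at most $n$ constraints hold with equality at any point. This does not decrease the number of vertices. Call $E\subseteq W$ *tight* if some $z\in Z'$, called a *witness*, has equality throughout $E$. Let $F_j$ be the number of tight sets of size $j$.

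Given a subspace $V\subsetneq\mathbb R^d$ and $b\in V$, we say that a pair $E$ *admits* $b$ if it has a witness whose gradient has $V$-component $b$. The vectors admitted by a pair form a closed convex polyhedron in $V$.

**Proposition 5.3.** *Fix $V$, $b$, and a cube $Q$, and let $\rho=\sqrt d\,\delta$. Consider the pairs $\{x,x'\}$ that admit $b$ and have their midpoint in $Q$. Either there are at most $n^2$ such pairs, or some unit vector $a\perp V$ satisfies $|a^T(x-x')|\le10\rho$ for all of them.*

*Proof.* Let $\pi$ be the orthogonal projection onto $V^\perp$. Let $\varphi$ be the least concave function on $\pi S$ with $\varphi(\pi w)\ge r'(w)-b^Tw$ for all $w\in W$. For a witness $z$ of one of the pairs, $z(w)-b^Tw$ is an affine function of $\pi w$. It majorizes $\varphi$ and equals $\varphi$ on the projected segment.

Suppose that no vector $a$ has the stated property, and let $c$ be the projection of the center of $Q$. The projected midpoints lie within $\rho/2$ of $c$. Hence the convex hull of the projected endpoints contains the ball of radius $4\rho$ about $c$.

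Subtract $\varphi$ from a supporting affine function at $c$. This gives a convex function $\chi\ge0$ with $\chi(c)=0$. Let $m$ be its maximum on the ball of radius $\rho$. Because $\chi$ is affine on each projected segment, it is at most $2m$ at the endpoints, and hence on the ball of radius $4\rho$. Convexity gives $m\le m/2$, so $m=0$.

Thus $\varphi$ is affine on the smaller ball. Every witness touches $\varphi$ in the interior of this ball, so all witnesses coincide. Their common equality set has at most $n$ elements. ∎

*Proof of Theorem 5.2.* Take a generic linear function on $Z'$. At each vertex, it increases along at least $\lceil n/2\rceil$ edges or decreases along at least that many. The vertex is then the unique minimum or maximum on a face defined by $k$ equalities. Hence $Z'$ has at most $2F_k$ vertices.

We claim that
$$F_{2t}=O\big(\delta^{-2d+t/2}F_{2t-2}\big),\qquad 1\le t\le T. \tag{7}$$

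Identify $\mathbb R^d$ with the polynomials of degree less than $d$. For $j=1,\dots,td^2$, let $V_j$ be the orthogonal complement of the polynomials that vanish to order at least $t-1$ at $j$. Then $\dim V_j=t-1$.

Let $J$ be any set of $d^2$ indices. Unit vectors $a_j\perp V_j$, $j\in J$, span at least $t$ dimensions. This is clear for $t=1$. For $t>1$, they would otherwise lie in a $(t-1)$-dimensional space of polynomials. The Wronskian of that space is a nonzero polynomial of degree less than $d^2$, but it would vanish throughout $J$. By compactness, the $t$th largest singular value of the matrix $(a_j)_{j\in J}$ is bounded below by a positive constant.

Now split a tight set of size $2t$ into $t$ pairs. For each $j$, let $b_j$ be the shortest vector in $V_j$ admitted by all the pairs. At most $t-1$ pairs suffice to determine $b_j$. This is immediate if $b_j=0$. Otherwise, it follows from Helly's theorem in $V_j$, applied to the admitted sets and the open ball of radius $|b_j|$.

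For each $j$, one pair can therefore be omitted without changing $b_j$. By the pigeonhole principle, the same pair can be omitted for all $j$ in some set $J$ of $d^2$ indices. There are $O(F_{2t-2})$ choices of $J$ and the other pairs, and each choice determines $b_j$ for $j\in J$.

Fix such a choice, and apply Proposition 5.3 to each $j\in J$ and each of the $O(\delta^{-d})$ cubes that meet $S$. For a given cube, there are two possibilities. Either at most $n^2$ candidates for the omitted pair have their midpoint in it, or their differences lie within $O(\delta)$ of a subspace of dimension $d-t$. Apart from $O(\delta^{-d})$ exceptions, the candidates thus have their endpoints in a family $\mathcal G$ of $O(\delta^{-2d+t})$ pairs of cubes. By Proposition 5.1, their number is at most
$$\sum_{(Q,Q')\in\mathcal G}\nu_Q\nu_{Q'}\le|\mathcal G|^{1/2}\sum_Q\nu_Q^2=O(\delta^{-2d+t/2}).$$
This proves (7).

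Finally, $F_0=1$, $k\in\{2T,2T+1\}$, and $F_{2T+1}\le|W|F_{2T}$. Hence $F_k=O(\delta^{-dk+T(T+1)/4})$. ∎

### 5.3. Rounding the Weights

Let $m=16n^2\lceil1/\varepsilon\rceil$. Round every component of the selected weight, except a largest one, down to a multiple of $1/m$. Add the remainder to that largest component.

**Proposition 5.4.** *Let $Z\subseteq[0,1]^n$ and $0<\varepsilon\le1$. With this rounding, the algorithm stops after $O(\varepsilon^{-d/2})$ iterations, and $Z_{\rm out}$ always has $O(\varepsilon^{-d})$ vertices. It therefore solves $O(\varepsilon^{-3d/2})$ subproblems in total.*

*Proof.* The largest component is at least $1/n$ and increases by at most $n/m$. Thus $(1-n^2/m)\tilde w\le w$, and Proposition 5.1 applies.

The vertices of $Z_{\rm out}$ correspond to the $d$-dimensional cells of $\sigma_{\rm out}$. These cells have disjoint interiors, and their vertices lie in $W\subset m^{-1}\mathbb Z^n$. Each cell therefore has volume at least $m^{-d}\operatorname{vol}(S)$. ∎

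## 6. Comparison with the Facet Enumerative Algorithm

The greedy rule spreads out the weights, but the returned points can be arbitrarily close together. We use this freedom to place almost as many of them as Proposition 5.1 permits on a small moment curve.

**Theorem 6.1.** *Let $n\ge4$. For every sufficiently small $\varepsilon>0$, there are a multiobjective linear program with $Z\subseteq[0,1]^n$ and a run with tolerance $\varepsilon$ whose final inner approximation has $\Omega(\varepsilon^{-(n-2)k/2})$ facets.*

*Proof.* Use coordinates $x\in\mathbb R^d$ centered at $e/n$. Scale them so that $0<w_i\le1/3$ for all $i$ when $|x|\le2$. Represent an affine function $\ell(x)$ by the objective vector $z_\ell=1/2-c_0\ell$, so that a solve maximizes $\ell$. Choose the constant $c_0>0$ so that $z_\ell\in[2/5,3/5]^n$ whenever $|\ell(0)|\le2$ and $|\nabla\ell|\le2$.

Include the generators $e-e_i$. They are returned by the first $n$ solves, make the normalization trivial, and are worse than every such $z_\ell$ on $|x|\le2$. Let $\theta^2=8d\varepsilon/c_0$.

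*The generators.* The *flat* functions are
$$\ell_s(x)=-\tau\pi_x(s),\qquad \pi_x(s)=2^{-n-1}s^n+\sum_{j=1}^d x_js^j,\qquad -1\le s\le1,$$
where $\tau>0$ is chosen last and is sufficiently small. Note that $\ell_0=0$. For $x$ in a fixed neighborhood of $(0,1,0,\dots,0)$, the polynomial $\pi_x$ is strictly convex on $[-1,1]$ and has an interior minimizer $s(x)$. The function $s(x)$ is continuous, and each of its level sets lies in a hyperplane.

We can therefore choose a set $Y$ of $\Omega(\theta^{-(d-1)})$ unit vectors with mutual distances at least $5\theta$ and distinct values $s(y)$, such that the balls of radius $2\theta$ about them lie in this neighborhood. For each $y\in Y$, let $b_{y,1},\dots,b_{y,d}$ be unit vectors that form a regular simplex centered at the origin of $y^\perp$. The *steep* functions are
$$a_{y,i}(x)=(y+\theta b_{y,i})^Tx-1.$$
For fixed $y$, they vanish at $y$ and have linearly independent gradients.

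*Two estimates.* Define
$$B_y=\{x:|x|^2\le1+\theta^2,\ y^Tx\ge1-\theta^2/(2d)\},\qquad m_y(x)=\tfrac12\big(y^Tx-1+\theta^2/(2d)\big).$$
Every $x\in B_y$ is within $\sqrt2\,\theta$ of $y$. For $y'\in Y\setminus\{y\}$, we thus have $|x-y'|\ge3\theta$, and
$$a_{y',i}(x)\le\tfrac12(\theta^2-|x-y'|^2)+\theta|x-y'|\le-\theta^2. \tag{8}$$
We also have
$$m_y(x)\le\max\{0,a_{y,1}(x),\dots,a_{y,d}(x)\}\quad\text{for }x\notin B_y. \tag{9}$$
To see this, write $x=(1+r)y+u$ with $u\perp y$. Then $\max_ia_{y,i}(x)\ge r+\theta|u|/(d-1)$. Inequality (9) is immediate if $|r|>\theta^2/(2d)$. Otherwise, $|x|^2>1+\theta^2$, which gives $|u|\ge\theta/2$. Hence
$$\max_ia_{y,i}(x)-m_y(x)\ge-\frac{\theta^2}{2d}+\frac{\theta^2}{2(d-1)}>0.$$

*The run.* Start with all these generators, and let every solve return an optimal generator. The solve at $x=0$ returns a flat function. When a weight in $B_y$ is first selected, delete from the problem those functions $a_{y,i}$ that have not yet been returned. All earlier answers remain optimal, so every initial part of the process is a run for the current problem. By Proposition 5.1, the process stops.

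Every $B_y$ must be visited. Otherwise, the functions $a_{y,i}$ remain in the problem, and (9) implies that $z_{m_y}\in Z_{\rm out}$. The gap at $y$ is then at least $c_0\theta^2/(4d)-O(\tau)>\varepsilon$.

Let $x$ be the first weight selected in $B_y$. All steep functions have constant term $-1$, and $x\ne0$, so the gradients of those active at $x$ lie in a hyperplane. Because $x$ is a breakpoint, a known flat function must also be active. By the deletion rule and (8), $\ell_{s(x)}$ is optimal, and we let the solve return it. There are two cases.

- At least two known flat functions are active at $x$. Then $\ell_{s(x)}$ is new, because it is strictly larger at $x$ than every other flat function.
- Exactly one is active. Then at least $d$ steep functions are active, with values $O(\tau)$. By (8), these are $a_{y,1},\dots,a_{y,d}$. Thus $x\to y$ as $\tau\to0$. For small $\tau$, the values $s(x)$ in this case are distinct for distinct $y$.

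One case applies to at least half of $Y$. The returned flat functions therefore have parameters $s_1<\dots<s_L$ with $L\ge|Y|/2$.

*The facets.* Choose any $k$ of the pairs $\{s_2,s_3\},\{s_4,s_5\},\dots$. Let $q$ be the monic polynomial with these $2k$ roots, together with the root $s_1$ if $n$ is odd. It has degree $n$, is nonnegative at every $s_i$, and vanishes at $n$ of them.

There is a unique $x$ such that $\pi_x-2^{-n-1}q$ is constant. The absolute values of the coefficients of $q$ sum to at most $2^n$, so $|x|\le1/2$. All steep functions are at most $-1/4$ there. Hence $n$ flat functions are active at $x$, and their gradients are affinely independent by the Vandermonde determinant. Thus $x$ is a breakpoint.

Different choices give different breakpoints. The number of facets is therefore
$$\Omega(L^k)=\Omega(\theta^{-(d-1)k})=\Omega(\varepsilon^{-(n-2)k/2}).$$
Retaining only the returned generators gives a linear problem that admits the same run. ∎

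**Corollary 6.2.** *Over all runs on problems with $Z\subseteq[0,1]^n$, and for fixed $n\ge4$, the worst-case number of inner facets grows as a power of $1/\varepsilon$ with exponent between $(n-2)k/2$ and $(n-1)k/2$. For $n\ge32$, the worst-case number of outer vertices is smaller by a positive power of $\varepsilon$, whose exponent is at least $n^2/128-O(n)$.*

*Proof.* The first claim follows from Proposition 5.1 and Theorem 6.1. By Theorem 5.2, the exponents differ by at least $T(T+1)/8-k/2$. Because $k\le2T+1$, this is positive for $T\ge8$. ∎

## 7. Summary and Discussion

We have shown that the worst-case number of subproblems in $p$ iterations of the vertex enumerative algorithm is $\Theta(p^{\lfloor n/2\rfloor+1})$ for every fixed $n\ge3$, with or without an upper-bounding procedure. Facet enumeration solves only $O(p^2)$ subproblems on the examples that attain this order. An implementation with a better worst case must depart from Definition 3.2, for instance by sharing new bounds among existing vertices, or must change the rule for selecting weights.

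At a prescribed tolerance, vertex enumeration has the smaller worst-case polyhedron to enumerate when $n\ge32$. We have not determined its exact exponent, or whether the same separation holds for fewer objectives. Rounding gives a useful bound already in the range relevant to radiation therapy. For ten objectives, it limits the outer approximation to $O(\varepsilon^{-9})$ vertices, whereas an unrounded run can produce $\Omega(\varepsilon^{-20})$ inner facets.

Our examples use coefficients of widely different magnitudes. They limit what can be guaranteed for these algorithms in general, and are consistent with the favorable performance observed in practice.

## References

Arya R, Arya S, da Fonseca GD, Mount DM (2022) Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18(4).

Bokrantz R, Forsgren A (2013) An algorithm for approximating convex Pareto surfaces based on dual techniques. *INFORMS J. Comput.* 25(2):377–393.

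Bremner D (1999) Incremental convex hull algorithms are not output sensitive. *Discrete Comput. Geom.* 21(1):57–68.

Daskalakis C, Diakonikolas I, Yannakakis M (2016) How good is the Chord algorithm? *SIAM J. Comput.* 45(3):811–858.

Erickson J (2005) Dense point sets have sparse Delaunay triangulations or "…but not too nasty." *Discrete Comput. Geom.* 33(1):83–115.

Guruswami V, Kopparty S (2016) Explicit subspace designs. *Combinatorica* 36(2):161–185.

Lammel I, Küfer K-H (2023) The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.

Lammel I, Küfer K-H, Süss P (2025) Efficient approximation quality computation for sandwiching algorithms for convex multicriteria optimization. *J. Optim. Theory Appl.* Preprint, Optimization Online, 2023.

Lotov AV, Bushenkov VA, Kamenev GK (2004) *Interactive Decision Maps* (Kluwer Academic Publishers, Boston).

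McMullen P (1970) The maximum numbers of faces of a convex polytope. *Mathematika* 17(2):179–184.

Rennen G, van Dam ER, den Hertog D (2011) Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets. *INFORMS J. Comput.* 23(4):493–517.

Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, Cambridge, UK).

Seidel R (1995) The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Comput. Geom.* 5(2):115–116.

Ziegler GM (1995) *Lectures on Polytopes* (Springer-Verlag, New York).
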